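# Every data set has a little bag: reproducing the bootstrap from a number of points independent of the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Little-bag methods make the bootstrap scalable by drawing each resample from a small set of distinct points. We show that if this set is chosen and weighted deliberately, its size need not grow with the sample size, and no assumption on the data is needed. Consider statistics computed from $d$ weighted sums, such as fast and robust bootstrap replicates. Every data set contains a weighted bag of $O(d/\varepsilon^2)$ points that reproduces Efron's bootstrap distribution of all linear statistics to Kolmogorov distance $\varepsilon$. This size is optimal for small $\varepsilon\ge d^{-1/2}$. A bag of polynomial size reproduces the probability of every event defined by polynomial inequalities of bounded total degree. For the Bayesian bootstrap, $O(d^2/\varepsilon^2)$ points give accuracy $\varepsilon$ in total variation, and the order $d^2$ is necessary. Bags built on separate nodes can be pooled without accumulating error, however the data and their outliers are distributed.

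## I. Introduction

A resample in Efron's bootstrap [1] contains a constant fraction of the $n$ observations. When the data fill many storage nodes, thousands of resamples are too expensive. The bag of little bootstraps (BLB) [2] therefore makes all $n$ draws from a random subset of $b=n^\gamma$ points. Basiri, Ollila and Koivunen [3] combined it with the fast and robust bootstrap (FRB) [4], which avoids refitting the estimator. Their method, BLFRB, aims at the answer of the full bootstrap, at the cost of a little bag, on data that contain outliers.

The guarantees for these methods and their successors [5]–[8] are asymptotic. They assume a sampling model, a regular estimator and a growing bag. Some such assumptions are unavoidable, since a random bag misses rare influential points. Moreover, one corrupted bag can ruin the BLFRB result [3].

Carefully weighted subsets are known to preserve least squares fits [9] and second moment matrices [10], and to approximate parametric posteriors [11]. Preserving a resampling distribution asks for more than preserving moments. On contaminated data this distribution can have atoms, several modes and structure on arbitrarily many scales. We know of no earlier bound, independent of $n$ and valid for all data, on the number of points needed to reproduce it.

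This paper proves such bounds. For statistics of $d$ sums and accuracy $\varepsilon$, the bag sizes are as follows.

| Resampling | Events | Sufficient for all data | Necessary for some data |
|---|---|---|---|
| Efron | half-spaces | $O(d/\varepsilon^2)$ | $\Omega(\min\{d/\varepsilon^2,d^2\})$ |
| Efron | polynomial inequalities of total degree $k$ | $\mathrm{poly}(d,k)\,\varepsilon^{-2}\log^2(2/\varepsilon)$ | as above |
| Bayesian [12] | all Borel sets | $O(d^2/\varepsilon^2)$ | $\Omega(d^2)$ |

The bag keeps a few influential points with their original weights and compresses the rest by matching two moments. These two steps use results of Cohen et al. [13] and of Lau, Wang and Zhou [14]. Our contribution is the proof that together they preserve the resampling distribution, even when it is far from Gaussian.

The proof shows that the compression error lives on a scale at which the resampled sum is already spread out. This principle goes back to Kolmogorov's uniform limit theorems [15]. To use it for nonlinear statistics, we prove a small-ball inequality for neighbourhoods of algebraic hypersurfaces, with polynomial dependence on dimension and degree. The closest earlier result is that of Grebennikov and Kwan [16], who bound the probability of lying exactly on a variety when dimension and degree are fixed. See also [17].

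Section II recalls the existing methods, and Section III constructs the bag. Section IV states the theorems. Section V gives examples and Section VI concludes. The proofs are collected in the Appendix.

## II. Related bootstrap methods

### A. Bag of little bootstraps

Represent observation $i$ by a feature vector $x_i\in\mathbb R^d$ whose first coordinate is $1$. The vectors $x_1,\dots,x_n$ are fixed and arbitrary. Probabilities refer to resampling only.

A *bag* is a vector $\lambda\in[0,\infty)^n$ with $\sum_i\lambda_i=n$. Its *size* is its number of nonzero entries. Define

$$S(\lambda)=\sum_i n_i^*x_i,\qquad (n_1^*,\dots,n_n^*)\sim\mathrm{Multinomial}(n,\lambda/n).$$

Efron's bootstrap corresponds to $\lambda=\mathbf 1$. BLB puts $\lambda_i=n/b$ on a random subset of size $b$ and averages the resulting standard errors or quantiles over several subsets.

For any $\kappa\in[0,\infty)^n$, also define

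$$B(\kappa)=\sum_i g_ix_i,\qquad g_i\sim\mathrm{Gamma}(\kappa_i,1)\ \text{independent},$$

with $g_i=0$ if $\kappa_i=0$. Dividing $B(\lambda)$ by its first coordinate gives a Dirichlet-weighted mean. The case $\lambda=\mathbf 1$ is Rubin's Bayesian bootstrap [12].

Throughout, $C$ and $c$ denote positive absolute constants, and $\preceq$ is the semidefinite order. We write $G^+$ for the pseudoinverse and $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor.

### B. Fast and robust bootstrap

For an estimator solving $\hat\theta=Q(\hat\theta;X)$ in $\mathbb R^p$, the FRB replicate is

$$\hat\theta^{R*}=\hat\theta+[I-\nabla Q(\hat\theta;X)]^{-1}\big(Q(\hat\theta;X^*)-\hat\theta\big).$$

Since $\hat\theta$ is held fixed, the resample typically enters through finitely many sums. For instance, an estimating equation $\sum_i\psi_i(\theta)=0$ can be written with $Q=\theta+n^{-1}\sum_i\psi_i(\theta)$. Then

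$$\hat\theta^{R*}=\hat\theta-\Big(\sum_i\nabla\psi_i(\hat\theta)\Big)^{-1}\sum_i n_i^*\psi_i(\hat\theta).\tag{1}$$

This is an affine function of $S(\mathbf 1)$ for the features $x_i=(1,\psi_i(\hat\theta))$.

## III. Designed bags for big data

Let $0<\delta<1$. Call $H\subseteq\{1,\dots,n\}$ a *$\delta$-head*, and its complement $T$ the *bulk*, if there are numbers $a_i\in[0,1]$, equal to $1$ on $T$, such that

$$a_ix_ix_i^\top\preceq\delta G\quad\text{for all }i,\qquad G=\sum_j a_jx_jx_j^\top.\tag{2}$$

Thus all leverages are at most $\delta$ once the head is downweighted. The $a_i$ only certify the head and are not used in resampling.

Call $\lambda$ a *$(\delta,\alpha)$-bag* if, for some $\delta$-head $H$, we have $\lambda_i=1$ on $H$ and

$$\sum_T\lambda_ix_i=\sum_Tx_i,\qquad
(1-\alpha)\sum_Tx_ix_i^\top\preceq\sum_T\lambda_ix_ix_i^\top\preceq(1+\alpha)\sum_Tx_ix_i^\top.\tag{3}$$

**Lemma 1.** *Every data set has a $\delta$-head with at most $d/\delta$ points. With this head it has a $(\delta,0)$-bag of size at most $d/\delta+d(d+1)/2$. For $0<\alpha<1$ it also has a $(\delta,\alpha)$-bag of size at most $d/\delta+Cd/\alpha^2$.*

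The first assertion is the coherence-reducing reweighting of [13, Lemma 1]. The head can be found by the fixed-point iteration

$$a_i^{(0)}=1,\qquad G_t=\sum_ja_j^{(t)}x_jx_j^\top,\qquad a_i^{(t+1)}=\min\Big\{1,\frac{\delta}{x_i^\top G_t^+x_i}\Big\}.\tag{4}$$

These are the weights of a Huber-type M-estimator of scatter [18].

**Algorithm 1: Bootstrap from a designed bag**

1. Compute the full-data estimate once, and form the features $x_i$.
2. On each node, iterate (4). Keep the points with $a_i<1$, giving them weight $\lambda_i=1$.
3. On each node, reweight the remaining points sparsely so that (3) holds.
4. Pool the weighted points and draw all resamples from $\mathrm{Multinomial}(n,\lambda/n)$.

An iteration of (4) costs $O(nd^2)$ operations. One may stop when $a_i^{(t)}x_i^\top G_t^+x_i\le2\delta$ for all $i$, which gives a $2\delta$-head. If the limit $G$ is nonsingular, this happens within $1+\log_2(\det G_0/\det G)$ iterations, as shown in the Appendix. Step 3 takes $O(nd^2)+\mathrm{poly}(d)\log n$ operations by the algorithms of [9] and [14]. A resampled sum from a bag of size $b$ then needs $b$ binomial draws and $O(bd)$ operations.

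### A. Designed bags for the MM-estimator of linear regression

Let the observations be $(y_i,z_i)$ with $z_i\in\mathbb R^p$. Let $r_i$ and $\tilde r_i$ be the full-data MM- and S-residuals, with losses $\rho_1$ and $\rho_0$. Let $\hat\sigma$ be the S-scale, and put $\omega_i=\rho_1'(r_i/\hat\sigma)/r_i$.

The replicate used in [3], [4] is a fixed affine function of

$$A^{-1}\sum_in_i^*\omega_iz_iy_i\quad\text{and}\quad\sum_in_i^*\rho_0(\tilde r_i/\hat\sigma),\qquad A=\sum_in_i^*\omega_iz_iz_i^\top.\tag{5}$$

It is therefore a rational function of the resampled sum of

$$x_i=\big(1,\ \mathrm{vech}(\omega_iz_iz_i^\top),\ \omega_iz_iy_i,\ \rho_0(\tilde r_i/\hat\sigma)\big),\qquad d=p(p+3)/2+2.$$

Set every contrast $u^\top\hat\theta^{R*}$ to $+\infty$ when $A$ is singular. The event $u^\top\hat\theta^{R*}\le t$ is then determined by the signs of $\det A$ and $(u^\top\hat\theta^{R*}-t)\det A$. These are polynomials in the sum, of degrees at most $p$ and $p+1$.

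## IV. Statistical properties

### A. Accuracy for arbitrary data

**Theorem IV.1 (linear statistics).** *Every $(\delta,\alpha)$-bag satisfies*

$$\sup_{u\in\mathbb R^d,\ t\in\mathbb R}\big|P(u^\top S(\lambda)\le t)-P(u^\top S(\mathbf 1)\le t)\big|\le C(\alpha+\sqrt\delta).$$

*Hence, for $0<\varepsilon<1$, every data set has a bag of size at most $Cd/\varepsilon^2$ for which the left side is at most $\varepsilon$.*

Say that $E\subseteq\mathbb R^d$ has *complexity at most $k$* if membership in $E$ is determined by the signs of polynomials whose degrees sum to at most $k$.

**Theorem IV.2 (nonlinear statistics).** *Let $\lambda$ be a $(\delta,0)$-bag whose head has at most $n/2$ points. For every set $E$ of complexity at most $k$,*

$$\big|P(S(\lambda)\in E)-P(S(\mathbf 1)\in E)\big|\le Ck^5d^4\sqrt\delta\,\log(e/\delta).$$

*Hence, for $0<\varepsilon<1$, every data set has a bag of size at most $Ck^{10}d^9\varepsilon^{-2}\log^2(2dk/\varepsilon)$ whose error is at most $\varepsilon$ on all these sets.*

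No smoothness or nondegeneracy of the statistic is required. The theorem covers the pairs bootstrap for least squares, studentized means, correlations and eigenvalues of covariance matrices, including repeated eigenvalues.

Some restriction on $E$ is necessary for multinomial resampling. If $x_i=(1,(n+1)^i)$, the sum determines all the counts. A bag of size at most $n/2$ then has total variation error at least $1-2^{-n}$. Continuous weights remove this obstruction.

**Theorem IV.3 (all statistics, Bayesian bootstrap).** *Every $(\delta,0)$-bag satisfies*

$$d_{TV}\big(B(\lambda),B(\mathbf 1)\big)\le C\sqrt{d\delta}.$$

*Hence, for $0<\varepsilon<1$, every data set has a bag of size at most $Cd^2/\varepsilon^2$ with total variation error at most $\varepsilon$.*

This applies to every measurable function of the sums, such as the lasso path or the model chosen by best subset selection.

Applying the three theorems to (1) and (5) gives the following.

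**Corollary IV.4.** *For every data set on which the FRB is defined, one bag reproduces the full-data FRB distribution of every contrast to Kolmogorov distance $\varepsilon$. Its size is $O(p/\varepsilon^2)$ for the replicates (1), and $\mathrm{poly}(p)\,\varepsilon^{-2}\log^2(2/\varepsilon)$ for the MM replicates (5). With Dirichlet weights, $O(p^4/\varepsilon^2)$ points reproduce the joint law of the MM replicate to total variation distance $\varepsilon$.*

### B. Necessary bag size

The lower bounds allow arbitrary weights, not only those of Section III.

**Theorem IV.5.** *There are absolute constants $c,\varepsilon_0>0$ with the following properties for all $d\ge4$ and $0<\varepsilon\le\varepsilon_0$.*

*(i) For some data set, every bag with error at most $\varepsilon$ in the sense of Theorem IV.1 has size at least $c\min\{d/\varepsilon^2,d^2\}$.*

*(ii) For some data set, every bag with $d_{TV}(B(\lambda),B(\mathbf 1))\le\varepsilon_0$ has size at least $cd^2$.*

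### C. Statistical robustness in distributed systems

**Theorem IV.6.** *Divide the data among any number of nodes in any way. If every node forms a $(\delta,\alpha)$-bag of its own points, the pooled weights form a $(\delta,\alpha)$-bag of the whole data set. Its head is the union of the local heads.*

The sizes of the local bags add, but their errors do not. This holds even if some nodes contain only outliers.

Let $q_t$ and $q_t^\lambda$ be the $t$-quantiles of a replicated statistic under the full data and under the bag. A Kolmogorov error of at most $\varepsilon$ gives

$$q_{t-\varepsilon}\le q_t^\lambda\le q_{t+\varepsilon},\qquad\varepsilon<t<1-\varepsilon.$$

Our bounds hold for every contaminated sample. So the breakdown point of $q_t^\lambda$ is at least the smaller of the breakdown points of $q_{t-\varepsilon}$ and $q_{t+\varepsilon}$, wherever the outliers are placed. By contrast, corrupting one BLFRB bag requires at most a fraction $b/n$ of the data.

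## V. Examples

### A. Rare events

Let $x_i=(1,y_i)$, where $K$ of the $y_i$ equal $1$ and the rest equal $0$. The resampled count has standard deviation $\sqrt{K(1-K/n)}$.

Run BLB with $s=n/b$ disjoint bags. A bag containing $K_j$ ones has standard deviation at most $\sqrt{sK_j}\le K_j\sqrt s$. The average over bags is therefore at most $K/\sqrt s$. For $n=10^7$, $b=16000$ and $K=30$, this is less than a quarter of the correct value. Every designed bag reproduces the law exactly, because it preserves the total weight of the ones.

### B. Data with no Gaussian part

Let $x_i=(1,2^{-i})$. Every nonempty subset contains a point whose leverage within that subset is at least $3/4$. Deleting influential points thus never leaves a remainder with small leverages. Theorem IV.1 still gives a bag of size $O(\varepsilon^{-2})$. This is why (2) downweights the head instead of deleting it.

### C. Fully refitted estimators

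Let $\rho$ be piecewise polynomial of degree at most $\ell$, as the Huber, Tukey and quantile losses are. Fix a region $U\subseteq\mathbb R^p$. Let $J$ be the set of indices for which $\theta\mapsto\rho(y_i-z_i^\top\theta)$ is not a single such polynomial on $U$.

Keep the points of $J$ with weight one. Apply Theorem IV.3 to the coefficient vectors of the other losses, so that $d=1+\binom{p+\ell}{\ell}$. The Gamma weights on $J$ are independent of the others. We obtain a bag of size $|J|+O(d^2/\varepsilon^2)$ whose Bayesian bootstrap objective can be coupled to equal the full-data objective on all of $U$ with probability at least $1-\varepsilon$. If $\rho$ is convex, the two objectives then share any minimizer interior to $U$.

The term $|J|$ cannot simply be dropped. For distinct observations, the rank of the Bayesian bootstrap median is $1+\mathrm{Binomial}(n-1,1/2)$. Each rank has probability at most $C/\sqrt n$, so a bag of size $b$ has total variation error at least $1-Cb/\sqrt n$.

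## VI. Conclusion

For algebraic statistics of finitely many sums, the bootstrap distribution of any data set is carried by a weighted subset whose size does not depend on $n$. This includes the fast and robust bootstrap. For the Bayesian bootstrap it holds for all statistics of the sums.

The guarantee is agreement with the full-data procedure. It transfers whatever coverage and robustness that procedure has, and does not repair it where it fails. The exponents in Theorem IV.2 are too large for practical tuning and are unlikely to be sharp. We leave open whether fully refitted robust regression admits bags of size independent of $n$ in Kolmogorov distance.

## Appendix

### Proof of Lemma 1

All $a_i^{(t)}$ are positive, so all $G_t$ have the same range. By induction, $a^{(t)}$ and $G_t$ decrease. If $a_i^{(t+1)}<1$, then

$$a_i^{(t+1)}x_i^\top G_{t+1}^+x_i\ge a_i^{(t+1)}x_i^\top G_t^+x_i=\delta.$$

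The left sides, summed over all $i$, give $\operatorname{rank}G_{t+1}\le d$. So the increasing sets $\{i:a_i^{(t)}<1\}$ have at most $d/\delta$ elements. Also $a_i^{(t+1)}x_ix_i^\top\preceq\delta G_t$, and passing to the limit gives (2).

If the stopping rule fails at a step $t\ge1$, then $x_i^\top G_t^{+}x_i>2x_i^\top G_{t-1}^{+}x_i$ for some $i$. In the nonsingular case, this and $G_t\preceq G_{t-1}$ imply $\det G_t<\frac12\det G_{t-1}$. This proves the iteration count in Section III.

By Carathéodory's theorem for cones, $\sum_Tx_ix_i^\top$ is a nonnegative combination of at most $d(d+1)/2$ of its terms. Its first column is $\sum_Tx_i$, so (3) holds with $\alpha=0$.

For $\alpha>0$ we use [14, Theorem 1.2]. It concerns positive semidefinite $d\times d$ matrices with $\sum A_i\preceq I$ and a subspace $\mathcal H$ of codimension $O(d)$. It provides $\lambda\ge0$ with $O(d/\alpha^2)$ nonzero entries such that $\lambda-\mathbf 1\in\mathcal H$ and $\|\sum(\lambda_i-1)A_i\|_{op}\le\alpha$. Take the $A_i$ to be the matrices $x_ix_i^\top$, $i\in T$, whitened on their span. Take $\mathcal H=\{h:\sum_Th_ix_i=0\}$. ∎

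### Proof of Theorem IV.1

We may assume $\alpha\le1/6$. Put $y_i=u^\top x_i$. If $y$ is constant on $T$, the two laws coincide. Otherwise shift and rescale so that $\sum_Ty_i=0$ and the values on $T$ have range $1$. Then $|y_i|\le1$ on $T$. Shifts of $y_i$ are still linear functions of $x_i$, because the first coordinate is $1$.

*Spread of one draw.* For real $z$, put $g_z=\sum_ia_i(y_i-z)^2$. By (2), $a_i(y_i-z)^2\le\delta g_z$ for all $i$. In particular, $\delta g_z\ge\max_T(y_i-z)^2\ge1/4$. Hence

$$\frac1\delta=\sum_i\frac{a_i(y_i-z)^2}{\delta g_z}\le4\sum_i\min\{1,(y_i-z)^2\}.$$

Let $Y,Y'$ be independent uniform draws from $y_1,\dots,y_n$. Averaging over $z=y_j$ gives

$$nE\min\{1,(Y-Y')^2\}\ge1/(4\delta).\tag{6}$$

Let $\phi$ and $\psi$ be the characteristic functions of one draw from the data and from the bag. Put

$$L(t)=n(1-|\phi(t)|)\ge\tfrac n2E\big[1-\cos t(Y-Y')\big].$$

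Let $\nu$ be $n/16$ times the law of $Y-Y'$, and let $D=\int\min\{1,z^2\}\,d\nu(z)$. By (6), $D\ge1/(64\delta)$. Jensen's inequality for the probability measure $\min\{1,z^2\}\,d\nu/D$ yields

$$\int_0^1e^{-L(t)/8}dt\le\sup_{z\ne0}\int_0^1\exp\Big(-D\,\frac{1-\cos tz}{\min\{1,z^2\}}\Big)dt\le\frac C{\sqrt D}\le C\sqrt\delta.\tag{7}$$

The middle bound uses $1-\cos tz\ge t^2z^2/4$ when $|z|\le1$, and periodicity when $|z|>1$. This is Esseen's argument for the Kolmogorov–Rogozin inequality.

*Comparison.* Put $v=\sum_Ty_i^2\le|T|$. For $0\le t\le1/6$, Taylor's formula and (3) give

$$n|\phi(t)|\le|H|+|T|-\frac{vt^2}2+\frac{vt^3}6,\qquad n|\phi(t)-\psi(t)|\le\frac{vt^2(\alpha+t)}2.$$

The first bound gives $L\ge vt^2/3$, and the second then gives $n|\phi-\psi|\le L/2$. So $|\phi|$ and $|\psi|$ are at most $1-L/(2n)$. Since $n\ge2$,

$$\frac{|\phi^n-\psi^n|}t\le\frac{vt(\alpha+t)}2e^{-L/4}\le\frac\alpha2vt\,e^{-vt^2/12}+Ce^{-L/8}.\tag{8}$$

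For any two distribution functions with characteristic functions $f_1,f_2$, and any $\tau>0$, Esseen's smoothing and concentration inequalities [19, Theorem 5.1 and Lemma 1.16] give

$$\sup|F_1-F_2|\le C\int_0^\tau\frac{|f_1-f_2|}t\,dt+\frac C\tau\int_0^\tau|f_1|\,dt.$$

Take $\tau=1/6$ and use (7), (8) and $|\phi|^n\le e^{-L}$. The result is $C(\alpha+\sqrt\delta)$. Lemma 1 with $\alpha=\sqrt\delta=c\varepsilon$ gives the size. ∎

### A small-ball inequality

Theorem IV.2 rests on the next lemma. The vectors $v_j$ in it may be arbitrarily long.

**Lemma 2.** *Let $v_j\in\mathbb R^m$ be finitely many nonzero vectors. Suppose $u_j=t_jv_j$ with $0<t_j\le1$, and*

$$|u_j|\le\tau,\qquad\tfrac18I\preceq\sum_ju_ju_j^\top\preceq I.$$

*Let $Y=y_0+\sum_j\zeta_jv_j$, with independent uniform signs $\zeta_j$. For every nonzero polynomial $f$ of degree at most $k$ and every $r\ge0$,*

$$P(f\text{ has a zero within distance }r\text{ of }Y)\le Ck^3m\,(\tau+k^2\sqrt m\,r).$$

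**Proof.** We show that, with high probability, each derivative of $f$ at $Y$ is controlled by the previous one. This strategy comes from work on Gaussian polynomials [20], [21]. Here the control is obtained by counting roots along lines.

Put $\eta=\tau+16k^2\sqrt m\,r$, $M=2k^2/\eta$ and $e_j=v_j/|v_j|$. Let $F_l=D^lf$ be the tensor of $l$th derivatives. Fix $0\le l<k$ and define

$$h_j(y)=\|\partial_{e_j}F_l(y)\|_F^2-M^2\|F_l(y)\|_F^2.$$

This is a polynomial of degree at most $2k$. Call $j$ *bad at $y$* if $h_j(y)>0$.

*Step 1: a bad direction has a nearby root.* By Markov's inequality, a polynomial $P$ of degree at most $k$ satisfies $\max|P'|\le M\max|P|$ on any interval of length $\eta$. Taking inner products extends this to vector-valued polynomials. Thus $h_j\le0$ at a point of the segment $y+[0,\eta]e_j$ where $\|F_l\|_F$ is largest. So if $j$ is bad at $y$, then $t\mapsto h_j(y+te_j)$ is a nonzero polynomial with a root in $(0,\eta]$.

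*Step 2: a monotone root count.* Let $N_j(y,s)$ be the number of distinct real roots $t\le s$ of $h_j(y+te_j)$. Set it to zero if this polynomial vanishes identically. Define

$$\Psi_j(y)=\int_{-\eta}^{2\eta}N_j(y,s)\,ds.$$

A root $t$ contributes $\min\{3\eta,(2\eta-t)_+\}$ to $\Psi_j(y)$. Moving $y$ by $we_j$ shifts every root by $-w$, so $\Psi_j$ is nondecreasing in direction $e_j$. If $j$ is bad at $y$, the root from Step 1 shows that such a move changes $\Psi_j$ by at least $\min\{|w|,\eta\}$.

Flipping $\zeta_j$ moves $Y$ by $2|v_j|$ along this line, and $\min\{2|v_j|,\eta\}\ge|u_j|$. Conditioning on the other signs therefore gives

$$E[\zeta_j\Psi_j(Y)]\ge\tfrac12|u_j|\,P(j\text{ is bad at }Y).$$

Multiply by $|u_j|$, sum over $j$, and bound the value at $Y$ by a supremum over $y$. This yields

$$\frac12E\sum_{j\text{ bad at }Y}|u_j|^2\le\int_{-\eta}^{2\eta}\sum_{i=1}^{2k}E\sup_y\sum_j\zeta_j|u_j|\,\mathbb 1\{N_j(y,s)\ge i\}\,ds.\tag{9}$$

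*Step 3: bounding the supremum.* Fix $s$ and $i$. We bound the VC dimension of the family of index sets $\{j:N_j(y,s)\ge i\}$, $y\in\mathbb R^m$.

The coefficients of $t\mapsto h_j(y+te_j)$ are polynomials in $y$ of degree at most $2k$. Removing repeated factors and applying Sturm's algorithm computes $N_j(y,s)$ from them with $O(k^2)$ arithmetic operations and sign tests. Following all branches of this computation, $N_j(y,s)$ is determined by the signs of $2^{O(k^2)}$ polynomials in $y$, each of degree $2^{O(k^2)}$.

By Warren's bound [22], $R\ge m$ polynomials of degree at most $\Delta$ in $m$ variables realize at most $(8e\Delta R/m)^m$ sign vectors. If $V\ge m$ indices are shattered, it follows that $2^V\le(2^{Ck^2}V/m)^m$. Hence $V\le Cmk^2$.

For a family $\mathcal C$ of VC dimension at most $V$, the entropy integral bound [23, Sections 2.2 and 2.6] gives

$$E\sup_{A\in\mathcal C}\sum_{j\in A}\zeta_jc_j\le C\sqrt V\Big(\sum_jc_j^2\Big)^{1/2}.$$

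Since $\sum_j|u_j|^2\le m$, the right side of (9) is at most $Ck^2m\eta$.

*Step 4: conclusion.* Take a union bound over $l$. Outside an event of probability $Ck^3m\eta$, the indices bad at $Y$ have $\sum|u_j|^2\le1/16$ for every $l<k$. Then, at $Y$,

$$\tfrac18\|F_{l+1}\|_F^2\le\sum_j|u_j|^2\|\partial_{e_j}F_l\|_F^2\le\tfrac1{16}\|F_{l+1}\|_F^2+mM^2\|F_l\|_F^2.$$

So $\|D^lf(Y)\|_F\le K^l|f(Y)|$ for all $l\le k$, where $K=4\sqrt m\,M$. Since $f$ is nonzero, $f(Y)\ne0$. Our choice of $\eta$ gives $Kr\le1/2$. For $|z|\le r$, Taylor's formula now shows that

$$|f(Y+z)-f(Y)|\le(e^{1/2}-1)|f(Y)|<|f(Y)|.$$

Thus $f$ has no zero within distance $r$ of $Y$. ∎

### Proof of Theorem IV.2

Put

$$A=\sum_ia_i\in[n/2,n],\qquad\bar x=A^{-1}\sum_ia_ix_i,\qquad V=\sum_ia_i(x_i-\bar x)(x_i-\bar x)^\top.$$

Write $x^{(1)}$ for the first coordinate of $x$. Applying the linear map $x\mapsto x-x^{(1)}\bar x$ to (2) gives $a_i(x_i-\bar x)(x_i-\bar x)^\top\preceq\delta V$.

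Let $W$ be the range of $V$, of dimension $m\le d$, with Euclidean coordinates in which $V=I$. If $a_i>0$, then $x_i-\bar x\in W$ and $a_i|x_i-\bar x|^2\le\delta$. If $m=0$, all bulk points coincide and the two laws are equal. So assume $m\ge1$.

*Step 1: coupling.* Zaitsev's theorem [24] concerns a sum $X$ of independent centred vectors in $\mathbb R^m$, each of norm at most $\tau$. Combined with Strassen's theorem, it gives for each $s>0$ a coupling with a centred Gaussian vector $Z$ of the same covariance such that

$$P(|X-Z|>s)\le Cm^{5/2}\exp\big(-s/(Cm^{5/2}\tau)\big).$$

It requires no lower bound on the covariance.

The head counts have the same joint law in the two schemes, so we take them equal. Given these counts, the two bulk sums consist of equally many independent draws. By (3), the draws have the same mean and covariance. After centring, they lie in $W$ and have norm at most $2\sqrt\delta$.

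Couple both bulk sums to one Gaussian vector. With $r=Cm^{5/2}\sqrt\delta\log(e/\delta)$, we obtain

$$S(\lambda)-S(\mathbf 1)\in W,\qquad P\big(|S(\lambda)-S(\mathbf 1)|>r\big)\le Cm^{5/2}\delta.\tag{10}$$

*Step 2: reduction to signs.* Generate draw $j$ of the full bootstrap by picking two independent uniform indices $I_j,J_j$ and choosing between them with a sign $\zeta_j$. Then

$$S(\mathbf 1)=\sum_{j=1}^n\frac{x_{I_j}+x_{J_j}}2+\sum_{j=1}^n\zeta_jv_j,\qquad v_j=\frac{x_{I_j}-x_{J_j}}2.$$

Put $u_j=(a_{I_j}a_{J_j})^{1/2}v_j$. Then $u_j\in W$, $|u_j|\le\sqrt\delta$, and

$$E\sum_ju_ju_j^\top=\frac A{2n}I,\qquad E\Big\|\sum_ju_ju_j^\top-\frac A{2n}I\Big\|_F^2\le\sum_jE|u_j|^4\le\frac{\delta m}2.$$

By Chebyshev's inequality, $\frac18I\preceq\sum_ju_ju_j^\top\preceq I$ except with probability at most $32\delta m$.

Condition on index pairs with this property, and on the signs for which $u_j=0$. The sum $S(\mathbf 1)$ now lies in a fixed translate of $W$. Each polynomial defining $E$ either vanishes on this translate or is covered by Lemma 2 with $\tau=\sqrt\delta$.

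The degrees sum to at most $k$. So all these polynomials have constant sign on $\{S(\mathbf 1)+z:z\in W,\ |z|\le r\}$, except with probability at most

$$Ck^3m\big(\sqrt\delta+k^2\sqrt m\,r\big)\le Ck^5d^4\sqrt\delta\log(e/\delta).$$

Together with (10), this proves the inequality.

For the size, apply Lemma 1 with $\delta=c\varepsilon^2/\big(k^{10}d^8\log^2(2dk/\varepsilon)\big)$. If the head has more than $n/2$ points, then $n<2d/\delta$ and $\lambda=\mathbf 1$ is small enough. ∎

### Proof of Theorem IV.3

We may assume that $d\delta$ is smaller than a fixed constant. Let $W$ be the range of $G$, with Euclidean coordinates in which $G=I$. If $a_i>0$, then $x_i\in W$ and $a_i|x_i|^2\le\delta$. For both $\kappa=\mathbf 1$ and $\kappa=\lambda$,

$$\sum_i\kappa_ia_ix_ix_i^\top=I.$$

Fix a smooth compactly supported $f:\mathbb R^d\to[0,1]$. Such test functions determine the total variation distance.

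*Step 1: smoothing.* We claim that for either choice of $\kappa$ there is a smooth $F:\mathbb R^d\to[0,1]$ satisfying, for all $y$,

$$|Ef(y+B(\kappa/2))-F(y)|\le Cd\delta,\qquad\|D^lF(y)\|_F\le C\quad(1\le l\le4),\tag{11}$$

where derivatives are taken along $W$. We use the standard device of splitting off a smooth component and integrating by parts, as in [25].

Let $\chi(s)=2\sin^2(\pi s)$ on $[1,2]$. This is a probability density with Fisher information $4\pi^2$. The Lévy density $\kappa_ie^{-s}/(8s)$ of $\mathrm{Gamma}(\kappa_i/8,1)$ is at least $c_0\kappa_i\chi(s)$, where $c_0=e^{-2}/32$. Hence

$$B(\kappa/8)\overset d=\sum_i\sum_{j=1}^{N_i}U_{ij}x_i+R.$$

Here $N_i\sim\mathrm{Poisson}(c_0\kappa_i)$, the $U_{ij}$ have density $\chi$, and these variables and $R$ are all independent.

The matrix $M=\sum_iN_ia_ix_ix_i^\top$ has mean $c_0I$, and

$$E\|M-c_0I\|_F^2=c_0\sum_{a_i>0}\kappa_ia_i^2|x_i|^4\le c_0d\delta.$$

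So $M\succeq c_0I/2$ except with probability at most $Cd\delta$. Let $Z$ be $B(\kappa/8)$ conditioned on this event. On the same probability space define

$$\xi=-\sum_{a_i>0}\sum_{j\le N_i}a_iM^{-1}x_i\,\frac{\chi'(U_{ij})}{\chi(U_{ij})}.$$

Given the $N_i$, integrate by parts in each $U_{ij}$. For $v\in W$, this gives

$$E[f(y+Z)\langle\xi,v\rangle]=E\,\partial_vf(y+Z).$$

Since $a_i\le1$, we also have $E\xi\xi^\top\preceq4\pi^2EM^{-1}\preceq CI$.

Take four independent copies $(Z_j,\xi_j)$ and put $F(y)=Ef(y+Z_1+\dots+Z_4)$. The first part of (11) follows from additivity of Gamma variables. Using one copy for each derivative gives

$$D^lF(y)=E\big[f(y+Z_1+\dots+Z_4)\,\xi_1\otimes\dots\otimes\xi_l\big].$$

By independence, $E\langle\Theta,\xi_1\otimes\dots\otimes\xi_l\rangle^2\le C\|\Theta\|_F^2$ for every tensor $\Theta$ of order $l\le4$. The Cauchy–Schwarz inequality gives the second part of (11).

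*Step 2: interpolation.* Put $\kappa^t=(\mathbf 1+t(\lambda-\mathbf 1))/2$ and $g_t(v)=EF(B(\kappa^t)+v)$. The generator of the Gamma process gives

$$\frac d{dt}EF(B(\kappa^t))=\frac12\sum_T(\lambda_i-1)\int_0^\infty[g_t(sx_i)-g_t(0)]\frac{e^{-s}}s\,ds.$$

Expand $g_t$ to third order at $0$. The first and second order terms cancel by (3). By (11), the absolute value of the derivative is at most

$$C\Big\|\sum_T(\lambda_i-1)x_i^{\otimes3}\Big\|_F+C\sum_T(\lambda_i+1)|x_i|^4.$$

The last sum is at most $2d\delta$. For $\kappa\in\{\mathbf 1,\lambda\}$,

$$\Big\|\sum_T\kappa_ix_i^{\otimes3}\Big\|_F^2=\sum_{i,j\in T}\kappa_i\kappa_j\langle x_i,x_j\rangle^3\le\delta\Big\|\sum_T\kappa_ix_ix_i^\top\Big\|_F^2\le d\delta.$$

Integrating over $t\in[0,1]$ gives

$$|EF(B(\lambda/2))-EF(B(\mathbf 1/2))|\le C\sqrt{d\delta}.\tag{12}$$

*Step 3: replacing two halves.* Write $B(\mathbf 1)$ as the sum of two independent copies of $B(\mathbf 1/2)$. Replace one copy by $B(\lambda/2)$, using the other for smoothing with $\kappa=\mathbf 1$. Then replace the remaining copy, smoothing with $\kappa=\lambda$.

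By (11) and (12), each replacement changes $Ef$ by at most $C\sqrt{d\delta}$. The resulting sum has the law of $B(\lambda)$. Lemma 1 with $\delta=c\varepsilon^2/d$ gives the size. ∎

### Proof of Theorem IV.5

As in lower bounds for spectral sparsification [10], we use complete graphs. For $2\le D\le d-2$, take as many disjoint cliques on $D+1$ vertices as fit in $d-1$ vertices. The graph has $\nu\ge(d-1)/2$ vertices and $N=\nu D/2$ edges.

For each edge $\{j,l\}$, include $R$ copies of each of the two points $(1,\pm(e_j+e_l))$, padded with zeros. Put

$$L=\sum_{\text{edges }\{j,l\}}(e_j+e_l)(e_j+e_l)^\top.$$

The eigenvalues of $L$ are $D-1$ and $2D$. Keep the $\nu$ vertex coordinates of the sums and divide by $\sqrt{2R}$. As $R\to\infty$, both $S(\mathbf 1)$ and $B(\mathbf 1)$ then converge in law to $\mathcal N(0,L)$.

Suppose that for every $R$ some bag of size less than $N/2$ has the stated accuracy. Along a subsequence, its normalized weights on the $2N$ distinct points converge to a law $\mu$ with fewer than $N/2$ atoms.

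The centred, rescaled bag sums converge to a Gaussian law. The accuracy assumption forces their means to stay bounded, which implies that $\mu$ has mean zero in the vertex coordinates. Along a further subsequence, the rescaled bag sums thus converge to $\mathcal N(h,L')$ for some $h$, where $L'=N\int zz^\top d\mu(z)$.

On every edge missed by $\mu$, the two off-diagonal entries are $0$ in $L'$ and $1$ in $L$. Therefore

$$\|L'-L\|_F^2\ge N.\tag{13}$$

(i) In every direction, the two Gaussian limits are within Kolmogorov distance $\varepsilon$. For small $\varepsilon$, comparing quartiles gives $|u^\top(L'-L)u|\le C_1\varepsilon\,u^\top Lu$, with $C_1$ absolute. So

$$\|L'-L\|_F^2\le\nu(2C_1\varepsilon D)^2=8C_1^2\varepsilon^2DN.$$

Choose $D=\min\{\lfloor1/(16C_1^2\varepsilon^2)\rfloor,\ d-2\}$, which is at least $2$ when $\varepsilon_0$ is small. This contradicts (13). Thus, for some $R$, every accurate bag has size at least $N/2\ge c\min\{d/\varepsilon^2,d^2\}$.

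(ii) Take $D=d-2$. Total variation is lower semicontinuous under weak convergence. Subtracting independent copies removes the mean, so $d_{TV}(\mathcal N(0,L),\mathcal N(0,L'))\le2\varepsilon_0$. In particular, $L'$ is nonsingular.

By [26], this distance is at least $\frac1{100}\min\{1,\|L^{-1/2}L'L^{-1/2}-I\|_F\}$. Hence $\|L'-L\|_F\le400\varepsilon_0D$ for small $\varepsilon_0$. Since $N=D(D+1)/2$, this contradicts (13) when $\varepsilon_0$ is small enough. ∎

### Proof of Theorem IV.6

Let $G_{(j)}$ be the matrix in (2) for node $j$. Concatenating the local weights $a_i$ gives $G=\sum_jG_{(j)}$. For a point $i$ on node $j$, we have $a_ix_ix_i^\top\preceq\delta G_{(j)}\preceq\delta G$. So (2) holds for the pooled data. Summing the local relations (3) gives (3) for the pooled bulk. ∎
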